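# A Short Proof that Approximations to the Halting Problem Escape Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum and Blum (1975) introduced a learnable class $\mathcal B$ of resource-bounded approximations to the halting problem $K$. Stephan and Zeugmann (1999, 2002) proved that, whatever the complexity measure, no recursively enumerable class of total functions contains $\mathcal B$. Their argument rests on a recursively inseparable pair and on a family of auxiliary bounding functions.

We obtain the same theorem by a direct diagonalization that needs neither. Given an enumeration of total functions, we exhibit one member of $\mathcal B$ that differs from each of them at its Turing diagonal point. The same viewpoint also shortens the known proofs for approximations to other recursively enumerable sets.

## 1 Introduction

In inductive inference, a learner reads the values $f(0), f(1), \ldots$ of an unknown recursive function and must eventually settle on a program for $f$. Gold [4] showed how to do this when the candidates come as an effective list of total functions: always conjecture the first entry that fits the data. The classes covered by such a list form the family *NUM*. Whenever a class is found to be learnable, one therefore wants to know whether Gold's method already accounts for it.

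Blum and Blum [2] proved the reliable learnability of a particularly natural class $\mathcal B$. Each of its members answers the question "is $x \in K$?" by running program $x$ on input $x$ within a budget given by a monotone complexity function (cf. Definition 2). Whether $\mathcal B \in NUM$ stayed open until Stephan and Zeugmann [9,10] answered it negatively.

The proof in [10, Theorem 2] starts from a recursively enumerable set that is recursively inseparable from $K$. For every entry $\psi_e$ of a supposed list, it defines a function $g_e$ by a search with three possible outcomes. It then shows that $g_e$ is total and that $g_e$ majorizes every budget generating $\psi_e$. Finally, all the $g_e$ are dominated by one recursive function, which contradicts the existence of arbitrarily large monotone complexity functions. We know of no essentially different proof in the literature.

Of these ingredients we keep only the existence of large monotone complexity functions, which we prove in a few lines (cf. Lemma 1). The rest is replaced by one observation. Turing's diagonal argument names a point at which $\psi_e$ is wrong about $K$. Since $\psi_e$ is total, we can evaluate it there and thereby *decide* whether this point belongs to $K$. Hence a single recursive budget suffices to be right at all these points, and the resulting approximation is missing from the list (cf. Theorem 2).

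The diagonal points are classical. They witness the creativity of $K$ (Post [6]) and the complete productivity of its complement (Dekker [3]). Lemma 1 and its derivation from the fixed point theorem are taken from Claim 3 in the proof of [10, Theorem 2]; we only condense the argument. Related devices occur elsewhere in [10] for special complexity measures: Theorem 8 there diagonalizes pointwise using a measure built for the purpose, and Theorems 13 and 19 bound halting times on recursive subsets of $K$. Our contribution is to notice that the classical diagonal points settle the original problem for all measures at once.

Section 3 contains the complete proof. Section 4, on which that proof does not depend, treats other recursively enumerable sets.

## 2 Preliminaries

We write $\mathcal P^2$ for the partial recursive functions of two arguments over $\mathbb N = \{0,1,2,\ldots\}$, and $\mathcal R$, $\mathcal R^2$ for the total recursive functions of one and two arguments. The non-decreasing members of $\mathcal R$ form the set $\mathcal R_{mon}$. For $\psi \in \mathcal P^2$, let $\psi_e(x) = \psi(e,x)$. A class $\mathcal U \subseteq \mathcal R$ belongs to *NUM* iff $\mathcal U \subseteq \{\psi_e \mid e \in \mathbb N\}$ for some $\psi \in \mathcal R^2$. Cantor's pairing function is denoted by $\langle \cdot,\cdot \rangle$; it satisfies $\langle k,x\rangle \ge x$.

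Throughout, $\varphi$ is an arbitrary Gödel numbering and $K = \{x \mid \varphi_x(x) \text{ is defined}\}$. We use two textbook facts, valid for every $\eta \in \mathcal P^2$ (cf. [7,8]).

- *The s-m-n theorem, with padding.* There is a $d \in \mathcal R$ such that $\varphi_{d(e)} = \eta_e$ and $d(e) \ge e$ for all $e$.
- *The fixed point theorem.* There is an $i$ such that $\varphi_i = \eta_i$.

DEFINITION 1 (Blum [1]). Let $\Phi \in \mathcal P^2$. Then $(\varphi,\Phi)$ is a *complexity measure* if $\Phi_i$ and $\varphi_i$ have the same domain for every $i$, and the predicate "$\Phi_i(x) \le t$" is decidable in $i, x, t$.

We fix an arbitrary complexity measure and write $\Phi_i(x) = \infty$ when $\Phi_i(x)$ is undefined.

LEMMA 1. *For every $b \in \mathcal R$ there is an $i$ such that $\Phi_i \in \mathcal R_{mon}$ and $\Phi_i(x) > b(x)$ for all $x$.*

*Proof.* By the fixed point theorem, there is a program $i$ that behaves as follows on input $x$. It first computes
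$$t = b(x) + \sum_{y<x} \Phi_i(y),$$
diverging if a summand is undefined. It then outputs $0$ if $\Phi_i(x) > t$, and diverges otherwise.

If $x$ were the least input on which $\varphi_i$ diverges, then $t$ would be finite and $\Phi_i(x) = \infty$, so the program would output $0$. Thus $\varphi_i$ is total. Consequently, $\Phi_i(x) > t$ holds on every input $x$, which gives both assertions. ∎

## 3 Approximations to the Halting Problem

We first recall the class in question.

DEFINITION 2 (Blum and Blum [2]). For every $i$ with $\Phi_i \in \mathcal R_{mon}$, let
$$f_i(x) = \begin{cases} 1, & \text{if } \Phi_x(x) \le \Phi_i(x), \\ 0, & \text{otherwise.} \end{cases}$$
The class of all these functions is denoted by $\mathcal B$.

In [10], the function $f_i$ is written $\varphi_{\tau(i)}$. We can now prove the main result.

THEOREM 2 (Stephan and Zeugmann [10]). *For every complexity measure, $\mathcal B \notin NUM$.*

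*Proof.* Given any $\psi \in \mathcal R^2$, we find a member of $\mathcal B$ different from every $\psi_e$.

By the s-m-n theorem, choose $d \in \mathcal R$ such that $d(e) \ge e$ and program $d(e)$ halts exactly on the zeros of $\psi_e$. In particular,
$$d(e) \in K \iff \psi_e(d(e)) = 0. \tag{1}$$
Hence the following function is total and recursive:
$$b(e) = \begin{cases} \Phi_{d(e)}(d(e)), & \text{if } \psi_e(d(e)) = 0, \\ 0, & \text{otherwise.} \end{cases}$$
Take $i$ for this $b$ as in Lemma 1. Then $f_i \in \mathcal B$. Now let $e \in \mathbb N$ and put $x = d(e)$.

*Case 1.* $\psi_e(x) = 0$. Then $\Phi_x(x) = b(e) < \Phi_i(e) \le \Phi_i(x)$, and so $f_i(x) = 1$.

*Case 2.* $\psi_e(x) \ne 0$. Then $x \notin K$ by (1), and so $f_i(x) = 0$.

In either case $f_i(x) \ne \psi_e(x)$. ∎

Padding is only a convenience here. Using just the definition of a Gödel numbering, choose $c \in \mathcal R$ such that program $c(\langle e,n\rangle)$ outputs $n$ on the zeros of $\psi_e$ and diverges elsewhere. Put $d(e) = \max_{n \le e} c(\langle e,n\rangle)$. If $\psi_e$ has a zero, these $e+1$ programs are distinct, whence $d(e) \ge e$. This suffices, since the inequality is used in Case 1 only.

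The argument in [10] also yields a common recursive bound on the budgets occurring in any enumerable part of $\mathcal B$. Our next result shows that the shorter proof retains this information.

COROLLARY 3. *Let $I \subseteq \{i \mid \Phi_i \in \mathcal R_{mon}\}$. Then $\{f_i \mid i \in I\} \in NUM$ iff there is an $h \in \mathcal R$ such that every $i \in I$ satisfies $\Phi_i(x) \le h(x)$ for all but finitely many $x$.*

*Proof.* Suppose that $\chi \in \mathcal R^2$ lists all $f_i$ with $i \in I$. Put $\psi_{\langle k,x\rangle} = \chi_k$ and form $b$ as in the proof of Theorem 2. The two cases there show, for any $i \in I$ and any $e$, that $\Phi_i(e) > b(e)$ implies $f_i \ne \psi_e$. So if $f_i = \chi_k$, then
$$\Phi_i(x) \le \Phi_i(\langle k,x\rangle) \le b(\langle k,x\rangle) \quad \text{for all } x.$$
Thus $h(x) = \max_{k \le x} b(\langle k,x\rangle)$ is as required.

Conversely, given $h$, let $\psi_{\langle i,n\rangle}(x)$ be $1$ if $\Phi_x(x) \le \Phi_i(x) \le h(x)+n$, and $0$ otherwise. Then $\psi \in \mathcal R^2$, and for each $i \in I$ we have $f_i = \psi_{\langle i,n\rangle}$ once $n$ is large enough. ∎

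## 4 Approximations to Other r.e. Sets

Stephan and Zeugmann extended Definition 2 to other recursively enumerable (r.e.) sets.

DEFINITION 3 (Stephan and Zeugmann [10]). Let $a_0, a_1, \ldots$ be a one-one recursive enumeration of a set $A$. For $\Phi_i \in \mathcal R_{mon}$, let $u_i(x) = 1$ if $x = a_s$ for some $s \le \Phi_i(x)$, and let $u_i(x) = 0$ otherwise. These functions $u_i$ form the class $\mathcal U(A)$.

For such sets, a point where $\psi_e$ errs has to be searched for. We use the searches of [10], but it is again enough to defeat each $\psi_e$ once.

Recall that an r.e. set $A$ is *simple* if its complement is infinite but has no infinite recursive subset. If $A$ is simple but not *hypersimple*, then there is a $g \in \mathcal R$ such that every interval $\{s, \ldots, g(s)\}$ contains a non-element of $A$. We also need Martin's theorem [5]: an r.e. set $A$ is *high* iff some $A$-recursive function exceeds each recursive function on all but finitely many arguments.

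THEOREM 4 (Stephan and Zeugmann [10, Theorem 7]). *Each of the following conditions on an r.e. set $A$ implies $\mathcal U(A) \notin NUM$.*

(a) *Some r.e. set $H$ disjoint from $A$ cannot be separated from $A$ by a recursive set.*

(b) *$A$ is simple without being hypersimple.*

(c) *$A$ is non-recursive and not high.*

*Proof.* Let $\psi \in \mathcal R^2$. Say that $s$ *settles* $(e,n)$ if

- $a_s \ge n$ and $\psi_e(a_s) = 0$, or
- $\psi_e(x) \ne 0$ for some $x \notin A$.

If $s$ settles $(e,n)$, $\Phi_i \in \mathcal R_{mon}$ and $\Phi_i(n) \ge s$, then $u_i \ne \psi_e$. Indeed, $u_i(a_s) = 1$ in the first alternative, and $u_i(x) = 0$ in the second. By Lemma 1, it therefore suffices to find a $b \in \mathcal R$ such that, for every $e$, some pair $(e,n)$ is settled by some $s \le b(n)$.

For (a), let $h_0, h_1, \ldots$ enumerate $H$ and put $F_s = \{h_s\}$. For (b), put $F_s = \{s, \ldots, g(s)\}$. In both cases every $F_s$ contains a non-element of $A$. Let $b(e)$ be the least $s$ such that either $a_s \ge e$ and $\psi_e(a_s) = 0$, or $\psi_e$ has no zero in $F_s$. Such an $s$ settles $(e,e)$.

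If there were no such $s$, the set $Z$ of zeros of $\psi_e$ would meet every $F_s$, while $Z \cap A$ would be finite. Then $Z \setminus A$ would be a recursive set disjoint from $A$ that contains $H$ in case (a) and is infinite in case (b). Both are impossible, so $b \in \mathcal R$.

For (c), note that for all $e$ and $n$ there is an $x \ge n$ such that $x \in A \iff \psi_e(x) = 0$, since otherwise $A$ would be recursive. With oracle $A$, find such an $x$. Let $s(e,n)$ be its position in the enumeration if $x \in A$, and $0$ otherwise. Then $s(e,n)$ settles $(e,n)$. By Martin's theorem, some $b \in \mathcal R$ satisfies $b(n) \ge \max_{e \le n} s(e,n)$ for infinitely many $n$. This $b$ is as required. ∎

## 5 Conclusions

The class $\mathcal B$ lies outside *NUM* because the halting problem is decidable along the diagonal points of any effective list of total functions, and a sufficiently generous budget gets all these points right. Beyond Blum's axioms, the proof uses only the s-m-n theorem and the fixed point theorem. It is also effective, since a program for the omitted member of $\mathcal B$ can be computed from a program for the list.

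The argument draws on the effective undecidability of $K$, and the hypotheses of Theorem 4 serve as substitutes for this property. It does not answer the question raised in [10] of whether non-recursiveness of $A$ alone forces $\mathcal U(A) \notin NUM$.

## References

[1] M. Blum. A machine-independent theory of the complexity of recursive functions. *Journal of the Association for Computing Machinery*, 14:322–336, 1967.

[2] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[3] J.C.E. Dekker. Productive sets. *Transactions of the American Mathematical Society*, 78:129–149, 1955.

[4] E.M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[5] D.A. Martin. Classes of recursively enumerable sets and degrees of unsolvability. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 12:295–310, 1966.

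[6] E.L. Post. Recursively enumerable sets of positive integers and their decision problems. *Bulletin of the American Mathematical Society*, 50:284–316, 1944.

[7] H. Rogers, Jr. Gödel numberings of partial recursive functions. *Journal of Symbolic Logic*, 23:331–341, 1958.

[8] H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, New York, 1967.

[9] F. Stephan and T. Zeugmann. On the uniform learnability of approximations to non-recursive functions. In *Algorithmic Learning Theory* (ALT'99) (O. Watanabe and T. Yokomori, Eds.), Lecture Notes in Artificial Intelligence Vol. 1720, pages 276–290. Springer-Verlag, Berlin, 1999.

[10] F. Stephan and T. Zeugmann. Learning classes of approximations to non-recursive functions. *Theoretical Computer Science*, 288:309–341, 2002.
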